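# A short proof of the EntiGraph scaling bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic continued pretraining teaches a language model a small corpus by generating text about the entities in it. Yang, Band, Li, Candès and Hashimoto model this as a process on a sparse random digraph, and bound the resulting accuracy between two exponential curves. Their proof imports Karp's theory of reachability and a tail estimate for distances. We give a self-contained proof that needs neither. A single Chernoff bound controls the growth of breadth-first search. Reversing the edges then gives the density of reachable pairs, and a telescoping sum bounds their mean distance. No branching process is used. We obtain the original constants for every $\lambda>1$, simultaneously for all times $t$. The argument also repairs the original proof, whose tail estimate is too strong as stated.

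## 1 Introduction

A small corpus implies many more relations than it states. The EntiGraph algorithm of Yang et al. (2024) writes out such relations so that a language model can be trained on them. In the accompanying mathematical model, the corpus is a random digraph, and each round of generation adds the relations along one shortest path. The main theorem of that paper bounds the fraction of relations known after $t$ rounds.

The theorem reduces quickly to two questions about the graph: how many pairs are joined by a path, and how long are these paths on average? The difficulty lies in these questions, and the original proof answers them by quoting four facts:

1. Reachable sets are either small or giant.
2. The chance of a giant set converges to a branching-process survival probability.
3. Every vertex with a giant forward set reaches every vertex with a giant backward set.
4. The distance between two such vertices has a very thin upper tail.

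We answer both questions with one estimate on the sizes of breadth-first balls. A weak form of the first fact follows from it in three lines, and the other three facts are not needed. Our contributions are the following:

- We prove the theorem, uniformly in $t$, from the inequalities of Chernoff, Markov and Jensen alone (Appendix A).
- We count reachable pairs by **searching backward from a random set**. This yields the constant and the concentration together, with no survival probability, second moment or sprinkling (Lemma 2).
- We bound the **sum of distances** directly, with no two-sided search or diameter bound (Lemma 3). This avoids the fourth fact, which fails in its stated form (Appendix B).

### 1.1 Related work

**The EntiGraph model.** The model, the theorem and the reduction by Jensen's inequality are due to Yang et al. (2024); see also Yang (2026). We keep that reduction and replace the random graph theory beneath it.

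**Reachability in random digraphs.** The supercritical structure was established by Karp (1990) and Łuczak (1990), and the statement of Lemma 2 follows from Karp's results. Later approaches use the configuration model (Cai & Perarnau, 2020a) or local convergence (van der Hofstad & Pandey, 2024). Krivelevich & Sudakov (2013) give a simple proof of the phase transition, but it does not identify the exact density that we need.

**Exploration and epidemics.** Our tools are classical. The binomial law of the explored set appears in Martin-Löf (1986) and Karp (1990). Viewing successive generations as iterates of one random function is the embedding of Scalia-Tomba (1985). Outbreaks from many initial cases were studied by von Bahr & Martin-Löf (1980). Exchanging forward and backward reachability is the idea behind susceptibility sets (Ball, Sirl & Trapman, 2009), where a backward branching process determines the size of an outbreak. We use the exchange in the other direction, so that the size of an outbreak replaces the branching process.

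**Distances.** Typical distances are usually found by comparing searches from both endpoints with branching processes (Durrett, 2007; van der Hoorn & Olvera-Cravioto, 2018). A bound on the mean must also control atypical pairs. One could do this with the diameter theorem of Cai & Perarnau (2020b), which is much harder than the result needed here. Lemma 3 uses a geometric series instead.

## 2 Theoretical analysis of EntiGraph scaling

### 2.1 Toy model setup

Fix $\lambda>1$, and put $p=\lambda/V$ and $N=V(V-1)$. Let $G$ be the digraph on $V$ vertices that contains each of the $N$ possible edges independently with probability $p$. Its edge set $\mathcal D_0$ represents the source documents.

**Synthetic data augmentation.** Round $t$ draws an ordered pair $(x,y)$ of distinct vertices, uniformly and independently of everything else. If $x$ reaches $y$ in $G$, breadth-first search returns a shortest path $(x,z^1,\dots,z^k,y)$ in $G$, with ties broken by any fixed rule. The round then outputs
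$$(x,z^1),\ \dots,\ (x,z^k),\ (x,y).$$
Otherwise it outputs nothing. The set $\mathcal D_t$ is the union of $\mathcal D_{t-1}$ and this output.

**Link density.** Let $\boldsymbol M_t$ be the adjacency matrix of $\mathcal D_t$. Its accuracy, or link density, is
$$\mathsf{Acc}(\boldsymbol M_t)=\frac{\mathbb E\big[\,|\mathcal D_t|\ \big|\ G\,\big]}{N}.$$

### 2.2 Upper and lower bounds

**Definition 1.** Let $\rho$ be the least root in $[0,1]$ of $\rho=e^{\lambda(\rho-1)}$. Given $\varepsilon>0$, set
$$C_\lambda=(1-\rho)^2,\qquad C_{\rm LB}=1-\frac1N,\qquad C_{\rm UB}=1-\frac{(1+\varepsilon)\log V}{N\log\lambda}.$$

**Theorem 1** (Yang et al., 2024). *Fix $\lambda>1$ and $\varepsilon>0$. With probability tending to $1$ as $V\to\infty$, every $t\ge1$ satisfies*
$$(1-\varepsilon)\Big(p+C_\lambda\big(1-C_{\rm LB}^t\big)\Big)\le\mathsf{Acc}(\boldsymbol M_t)\le(1+\varepsilon)\Big(p+C_\lambda\big(1-C_{\rm UB}^t\big)\Big).$$

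One event serves all times, so $t$ may depend on $V$ in any way.

### 2.3 Our method

We outline the argument here and give the complete proof in Appendix A. Write $\theta=1-\rho$.

**Step 1: Ball growth.** In one step of breadth-first search, a ball of $k$ vertices grows by a factor close to $h(k/V)$, where $h(x)=(1-e^{-\lambda x})/x$. This holds for all $k$ above a random threshold of bounded mean. A search that passes the threshold can stop only where $h\approx1$, that is, near size $\theta V$.

**Step 2: Reachable pairs.** Take a random set $A$ of about $\sqrt V$ vertices. With few exceptions, the vertices that reach $A$ are those that reach about $\theta V$ vertices. They are counted by a backward search from $A$. That search starts above its threshold, so it also finds about $\theta V$ vertices. Hence there are about $\theta^2V^2$ reachable pairs.

**Step 3: Total distance.** The growth factors multiply to at most $V$, which limits the growth phase to $\log_\lambda V+O(1)$ steps. After that phase, the layers shrink geometrically in expectation.

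## 3 Discussion

### 3.1 Limitations

We keep $\lambda>1$ fixed, as the original theorem does, and our implicit constants deteriorate as $\lambda\downarrow1$. We do not recover Karp's finer error terms, which the theorem does not need. Nor do we address the mixture-of-exponentials formula that Yang et al. derive separately by approximation.

### 3.2 Conclusion

Both constants in Theorem 1 come from one growth function. The plateau $\theta^2$ comes from $h(\theta)=1$, and the rate $\log V/\log\lambda$ comes from $h(0)=\lambda$. This is why one concentration estimate is enough.

## A Proof of Theorem 1

Let $\ell_{a,b}$ be the distance from $a$ to $b$ in $G$. For a vertex set $A$, let $X(A)$ be the set of vertices reachable from $A$, and $Y(A)$ the set of vertices that reach $A$. Both contain $A$. Put
$$\mathcal R=\{(a,b):a\ne b,\ \ell_{a,b}<\infty\},\qquad T=\sum_{(a,b)\in\mathcal R}\ell_{a,b}.$$
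Throughout, $V$ is large and implicit constants depend only on $\lambda$.

We use Chernoff's bound in the following form (see Janson et al., 2000, Theorem 2.1). If $S$ is binomial, $\mathbb ES\le m$ and $0<x\le m$, then
$$\mathbb P\big[|S-\mathbb ES|\ge x\big]\le2e^{-x^2/(3m)}.\tag{1}$$

### A.1 Reduction to two graph statistics

This step follows Yang et al. (2024). Given $G$, let $q_e$ be the probability that one round outputs the pair $e$. Only pairs in $\mathcal R$ can be output. Drawing $(a,b)\in\mathcal R$ outputs exactly $\ell_{a,b}$ pairs, including $(a,b)$ itself. Hence $q_e\ge1/N$ on $\mathcal R$, and $\sum_{e\in\mathcal R}q_e=T/N$.

The rounds are independent given $G$. So, with $\phi(x)=1-(1-x)^t$,
$$N\,\mathsf{Acc}(\boldsymbol M_t)=|\mathcal D_0|+\sum_{e\in\mathcal R\setminus\mathcal D_0}\phi(q_e).$$
The function $\phi$ is nonnegative, increasing and concave on $[0,1]$. When $\mathcal R\neq\emptyset$, monotonicity and Jensen's inequality give, for all $t\geq 1$,
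$$|\mathcal D_0|+\big(|\mathcal R|-|\mathcal D_0|\big)\,\phi\Big(\frac1N\Big)\ \le\ N\,\mathsf{Acc}(\boldsymbol M_t)\ \le\ |\mathcal D_0|+|\mathcal R|\,\phi\Big(\frac{T}{N|\mathcal R|}\Big).\tag{2}$$
It remains to estimate $|\mathcal R|$ and $T$.

### A.2 Ball growth

Define
$$h(x)=\int_0^\lambda e^{-ux}\,du,\qquad\text{so that}\qquad h(x)=\frac{1-e^{-\lambda x}}x>\lambda e^{-\lambda x}\quad\text{for }x>0.$$
This function is continuous and strictly decreasing, with $h(0)=\lambda>1>h(1)$. The unique solution $\theta$ of $h(\theta)=1$ satisfies $1-\theta=e^{-\lambda\theta}$, so $\theta=1-\rho$. The displayed inequality at $x=\theta$ gives $\lambda(1-\theta)<1$. We can therefore fix $\beta\in(0,\theta)$ with
$$\mu:=\lambda(1-\beta)<1,\qquad\text{and put}\qquad\delta:=\tfrac12\big(h(\beta)-1\big)>0.$$

**Lemma 1.** *Fix a set $A$ with $1\le|A|\le\sqrt V$, and let $B_r$ count the vertices at distance at most $r$ from $A$. There is a random integer $K_A\ge0$ with $\mathbb EK_A=O(1)$ such that:*

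*(a) If $K_A<B_r<\beta V$, then $B_{r+1}/B_r\ \ge\ h(B_r/V)-\delta B_r^{-1/3}\ \ge\ 1+\delta$.*

*(b) If $|X(A)|>K_A$, then $|X(A)|\ge\beta V$ and $|X(A)|/V=\theta+o(1)$. The error bound is deterministic and does not depend on $A$.*

*Proof.* Add each loop to $G$ independently with probability $p$; this changes no distance. List the vertices as $v_1,\dots,v_V$ by increasing distance from $A$, with unreachable vertices last and ties broken by label. Let $\Gamma_k$ be the set of out-neighbors of $v_k$.

The identity of $v_k$ is determined by $\Gamma_1,\dots,\Gamma_{k-1}$, so $\Gamma_k$ is an unread row of the adjacency matrix. The sets $\Gamma_k$ are thus independent, and each contains every vertex independently with probability $p$. Therefore
$$S_k:=|\Gamma_1\cup\dots\cup\Gamma_k|\sim\mathrm{Bin}\big(V,\,1-(1-p)^k\big).$$
For $1\le k\le V$ we have $\mathbb ES_k\le\lambda k$. Since $V$ is large, we also have
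$$\big|\mathbb ES_k-k\,h(k/V)\big|=V\big|e^{-pk}-(1-p)^k\big|\le\tfrac12Vkp^2\le\tfrac12\delta k^{2/3}.$$

Call $k$ *bad* if $|S_k/k-h(k/V)|>\delta k^{-1/3}$. Let $K_A$ be the largest bad $k$, or $0$ if there is none. Applying (1) with $m=\lambda k$ and $x=\frac12\delta k^{2/3}$ gives
$$\mathbb EK_A\le\sum_{k=1}^V k\,\mathbb P[k\text{ is bad}]\le\sum_{k\ge1}2k\,e^{-\delta^2k^{1/3}/(12\lambda)}=O(1).$$

The ball of radius $r+1$ is $A\cup\Gamma_1\cup\dots\cup\Gamma_{B_r}$, so
$$S_{B_r}\le B_{r+1}\le S_{B_r}+|A|.\tag{3}$$
Part (a) follows from the left inequality, because $B_r$ is not bad and $h(B_r/V)\ge h(\beta)=1+2\delta$.

For (b), choose $r$ with $B_r=B_{r+1}=|X(A)|$. Part (a) forces $B_r\ge\beta V$. Dividing (3) by $B_r$ then gives $h(B_r/V)=1+O(V^{-1/3})$, and $h$ has a continuous inverse. ∎

### A.3 Reachable pairs

**Lemma 2.** *$|\mathcal R|/N\to\theta^2$ in probability.*

*Proof.* Let $A$ be a uniformly random set of $s=\lfloor\sqrt V\rfloor$ vertices, independent of the graph. A vertex $a$ lies in $Y(A)$ exactly when $A$ meets $X(a)$. Put
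$$\Delta_a=\frac{|X(a)|}V-\theta\,\mathbf 1\{a\in Y(A)\}.$$

First condition on the graph, including its loops, and apply Lemma 1 to $\{a\}$.

- If $|X(a)|\le K_a$, then $A$ meets $X(a)$ with probability at most $sK_a/V$.
- Otherwise $|X(a)|/V=\theta+o(1)$, and $A$ misses $X(a)$ with probability at most $(1-\beta)^s$.

Hence, uniformly in $a$,
$$\mathbb E|\Delta_a|\le\frac{(1+s)\,\mathbb EK_a}V+(1-\beta)^s+o(1)=o(1).$$
Averaging over $a$ yields
$$\mathbb E\left|\frac{|\mathcal R|+V}{V^2}-\theta\,\frac{|Y(A)|}V\right|\to0.\tag{4}$$

Now condition on $A$ instead. By Markov's inequality, $|X(A)|\ge s>K_A$ with probability $1-O(1/s)$. Lemma 1(b) then gives $|X(A)|/V\to\theta$ in probability. Reversing all edges preserves the law of $G$ and exchanges $X(A)$ with $Y(A)$. So $|Y(A)|/V\to\theta$ in probability as well, and (4) finishes the proof. ∎

### A.4 Total distance

**Lemma 3.** *$T\le|\mathcal R|\log_\lambda V+W$ for a random variable $W\ge0$ with $\mathbb EW=O(V^2)$.*

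*Proof.* Fix a vertex $a$ and apply Lemma 1 to $\{a\}$. A vertex $b\in X(a)$ lies outside exactly $\ell_{a,b}$ of the balls around $a$, so
$$\sum_{b\in X(a)}\ell_{a,b}=\sum_{r\ge0}\big(|X(a)|-B_r\big).$$
Each term on the right lies between $0$ and $|X(a)|-1$. We cover the terms by three ranges.

**Small balls: $B_r\le K_a$.** A nonzero term has $B_{r+1}>B_r$, so this range has at most $K_a$ nonzero terms. Its expected contribution is at most $V\,\mathbb EK_a=O(V)$.

**Growing balls: $K_a<B_r<\beta V$.** These indices form an interval $J$, which is finite by Lemma 1(a). We have $h(x)\ge\lambda-\lambda^2x$, and $\log$ is increasing and $1$-Lipschitz on $[1,\infty)$. So Lemma 1(a) gives, for $r\in J$,
$$\log\lambda\le\log\frac{B_{r+1}}{B_r}+\lambda^2\frac{B_r}V+\delta B_r^{-1/3}.$$
Sum over $J$. The first terms telescope to at most $\log V$. The other two sums are $O(1)$ by comparison with geometric series, since $1\le B_r\le V$ and $B_{r+1}\ge(1+\delta)B_r$ on $J$. Thus $|J|\le\log_\lambda V+O(1)$, and this range contributes at most $(|X(a)|-1)\log_\lambda V+O(V)$.

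**Large balls: $B_r\ge\beta V$.** Let $Z_i$ be the size of layer $i$, the set of vertices at distance exactly $i$ from $a$. Layers $0,\dots,i$ are determined without reading any edge that leaves layer $i$. Given these layers, $Z_{i+1}$ therefore has mean at most $p(V-B_i)Z_i$. This is at most $\mu Z_i$ when $i\ge r$ and $B_r\ge\beta V$. By induction on $j$,
$$\mathbb E\big[Z_{r+j}\,\mathbf 1\{B_r\ge\beta V\}\big]\le\mu^j\,\mathbb EZ_r.$$
Now $|X(a)|-B_r=\sum_{j\ge1}Z_{r+j}$ and $\sum_rZ_r\le V$. The expected contribution of this range is thus at most $\mu V/(1-\mu)$.

Add the three ranges and sum over $a$, using $\sum_a(|X(a)|-1)=|\mathcal R|$. ∎

### A.5 Completing the proof

Since $|\mathcal D_0|\sim\mathrm{Bin}(N,p)$ and $pN\to\infty$, the bound (1) gives $|\mathcal D_0|/(pN)\to1$ in probability. By Lemma 2 and $p\to0$, both $|\mathcal R|/N$ and $(|\mathcal R|-|\mathcal D_0|)/N$ converge in probability to $C_\lambda>0$. By Lemma 3 and Markov's inequality, $W/(V^2\log V)\to0$ in probability. So, with probability tending to $1$,
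$$\frac{|\mathcal D_0|}{pN},\ \ \frac{|\mathcal R|}{C_\lambda N},\ \ \frac{|\mathcal R|-|\mathcal D_0|}{C_\lambda N}\ \in[1-\varepsilon,1+\varepsilon]\qquad\text{and}\qquad\frac T{N|\mathcal R|}\le1-C_{\rm UB}\le1.$$
This event does not involve $t$. On it, substitute these estimates into (2), using $\phi(1/N)=1-C_{\rm LB}^t$ and $\phi(1-C_{\rm UB})=1-C_{\rm UB}^t$. Both bounds of Theorem 1 follow for every $t\ge1$. ∎

## B The tail estimate in the original proof

This appendix is not used above. Call a vertex set *large* if it has $(\theta+o(1))V$ elements. The second lemma in Appendix F of Yang et al. (2024) asserts that, when $X(a)$ and $Y(b)$ are large,
$$\mathbb P\big[\ell_{a,b}>(1+\varepsilon)\log_\lambda V\big]<e^{-cV^\varepsilon}$$
for small $c>0$. A union bound over all pairs follows. We show that this probability is in fact at least $e^{-O(\log^2V)}$ for fixed $\varepsilon$.

Fix $a\ne b$ and let $m=\lceil(1+\varepsilon)\log_\lambda V\rceil$. Let $\mathcal E$ be the event that $a$ reaches $b$, both $X(a)$ and $Y(b)$ are large, and at least $m$ vertices are isolated. Then $\mathbb P[\mathcal E]\to\theta^2$, for three reasons:

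- By symmetry and Lemma 2, $\mathbb P[b\in X(a)]\to\theta^2$.
- By symmetry and Lemma 1(b), $\mathbb P[b\in X(a),\ |X(a)|<\beta V]\le\mathbb EK_a/(V-1)$. The same bound holds for $Y(b)$.
- By Chebyshev's inequality, the fraction of isolated vertices tends to $e^{-2\lambda}$ in probability.

Given a graph in $\mathcal E$, let $w_1,\dots,w_m$ be its first $m$ isolated vertices. Transfer the outgoing edges of $a$ to $w_m$, and add the path $a\to w_1\to\dots\to w_m$. This increases each of $\ell_{a,b}$, $|X(a)|$ and $|Y(b)|$ by exactly $m$. The two sets remain large, and a change of $m$ is also negligible on the finer $\sqrt V$ scale used by Yang et al.

The map is injective, because walking $m$ steps from $a$ recovers the inserted path. It multiplies the probability of a graph by $(p/(1-p))^m\ge p^m$. Hence
$$\mathbb P\big[X(a),Y(b)\text{ large},\ m<\ell_{a,b}<\infty\big]\ge\big(\theta^2-o(1)\big)\,p^m=e^{-O(\log^2V)},$$
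which exceeds $e^{-cV^\varepsilon}$ for large $V$. Theorem 1 is unaffected, since it needs only the mean distance, which Lemma 3 controls.
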